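# Self-Propelled Momenta in Momentum-Calibrated Multi-task Learning: A Sharp Two-Task Threshold at λ = 1/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—MoCoGrad corrects a conflicting task gradient by adding the rescaled momentum of the other task with strength λ. Its defining equations then store the corrected gradients in the momenta, so each momentum drives the other. We ask whether this loop can keep a model moving after the joint gradient has vanished. We consider smooth losses, exact gradients, small constant steps and a momentum factor β ∈ [1/2, 1). For two tasks the answer changes at λ = 1/2. If λ < 1/2 and the joint loss is bounded below, the squared joint gradients are summable from every initial state, without convexity. If 1/2 < λ < (1+β)/2, the losses are C² and the dimension is at least two, then from almost every initial state the iterates can converge only to a point that is stationary for both tasks. In dimension at least three we also identify the motion above the threshold. Started with zero momenta near a joint stationary point where the tasks conflict, the rescaled iterates generically approach, on bounded time intervals, an isokinetic flow that preserves a Gibbs measure. The norm of the update then tends to a positive constant as the step size tends to zero. At a nondegenerate joint minimum of K pairwise conflicting tasks in dimension at least K, the local threshold is 1/K. For three tasks, runaway orbits exist for every λ ∈ (0,1].**

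***Index Terms*—multi-task learning, gradient manipulation, momentum, symmetry breaking, isokinetic dynamics**

## I. Introduction

Multi-task learning (MTL) trains one set of parameters on several losses. When the task gradients point against each other, many methods edit them before taking a step [2]–[5]. MoCoGrad, introduced by Chai et al. [1], makes the edit with historical information. If tasks $i$ and $j$ conflict, it adds to $g_i$ the momentum of task $j$, rescaled to length $\lambda\|g_j\|$.

This rule has an unusual feature. By Eq. (9) of [1], each momentum averages the *calibrated* gradient, which contains the other task's momentum. The rescaling keeps the length of that contribution proportional to an individual task gradient, and under task conflict the individual gradients do not vanish at the joint optimum. So the momenta form a loop whose driving force is still present when training should stop.

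Existing theory leaves two gaps here. 1) The proof of the convex convergence claim in [1, Theorem 2] does not use the momentum recursion, and the regret bound in [1, Theorem 3] is sublinear only when $\lambda$ decays. 2) The other analyses we know of require the update to align with a gradient, or use buffers that track one. They do not describe a momentum that sustains itself.

In this paper, we ask **whether calibrated momenta can propel the model on their own, and what motion results**. We locate the strength at which they start to do so (**for Gap 1**) and derive the limiting equation of motion (**for Gap 2**). With exact gradients, small constant steps and $\beta\in[1/2,1)$, our contributions are as follows.

- For two smooth tasks with joint loss bounded below and every $\lambda<1/2$, we prove a dimension-free $O(1/T)$ bound on the average squared gradient. It needs no convexity, bounded gradients or decay of $\lambda$ (Theorem 1).
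- For two $C^2$ tasks in dimension $d\ge2$ and $1/2<\lambda<(1+\beta)/2$, we prove that almost no run converges, except to a common stationary point (Theorem 2). A quadratic example with zero initial momenta shows that [1, Theorem 2] fails for Eqs. (8)–(9) of [1] (Corollary 1).
- In the same range, for $d\ge3$, we prove that generic runs started near a conflicting stationary point have an isokinetic scaling limit, with an explicit speed and temperature (Theorem 3).
- For $K\le d$ pairwise conflicting tasks at a nondegenerate minimum, we find the local threshold $1/K$. For three tasks we construct a runaway orbit for every $\lambda\in(0,1]$ (Theorem 4).

The pseudocode in [1, Algorithm 1, line 12] differs from Eq. (9) in that it averages raw gradients. We show that this version has no two-task threshold in $(0,1]$ (Proposition 1).

## II. Related Work

### A. Gradient Manipulation and Momentum

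MGDA [2], PCGrad [3], GradVac [4] and CAGrad [5] form their updates from linear combinations of the current task gradients. Hu et al. [6] unify many convergence results through the condition $\langle d_t,\nabla F(\theta_t)\rangle\ge c\|d_t\|^2$ on the update $d_t$ and a surrogate $F$. MoCoGrad can violate this condition for the joint loss at any $\lambda>0$, since its update may be nonzero where the joint gradient is zero.

Zhou et al. [7] show that mini-batch noise can prevent gradient manipulation from converging. MoCo [8] addresses this with buffers that track the raw task gradients, and Chen [9] improves the rates of such methods. APT [10] applies adaptive momentum after aggregation and converges to a neighborhood governed by a tracking error. In none of these methods does one task's normalized momentum enter another's. The failure found here requires no noise.

### B. Isokinetic Dynamics and Proof Techniques

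Motion at constant speed, steered by a force, is the Gaussian isokinetic thermostat of molecular dynamics, and its Gibbs invariance is classical [11]. It has been used by design for sampling [12], and related nondissipative dynamics have been used for optimization [13]. What is new here is that this flow arises from a conflict-resolution rule. Our energy identity is modeled on Lyapunov functions for neural networks with parallel updates [14]. The passage from instability to almost-sure avoidance follows Lee et al. [15].

## III. Feedback Analysis in MoCoGrad

### A. Problem Formulation

Let $\mathcal L=\sum_{i=1}^K\mathcal L_i$ on $\mathbb R^d$. For a state $(\theta,m_1,\dots,m_K)$, write
$$g_i=\nabla\mathcal L_i(\theta),\quad r_i=\|g_i\|,\quad s_i=\|m_i\|,\quad u_i=m_i/s_i,\quad v_i=r_iu_i,$$
with $u_i=0$ if $m_i=0$. Tasks $i$ and $j$ *conflict* if $\langle g_i,g_j\rangle<0$, which is the condition $GCD>1$ of [1]. A superscript $+$ denotes the next iterate.

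**Definition 1** (MoCoGrad, [1, Eqs. (8)–(9)]). *With $\lambda\in(0,1]$, step size $\mu>0$ and $\alpha=1-\beta$, one step is*
$$\hat g_i=g_i+\lambda\sum_{j:\ \langle g_i,g_j\rangle<0}v_j,\qquad m_i^+=\beta m_i+\alpha\hat g_i,\qquad \theta^+=\theta-\mu\hat g,\tag{1}$$
*where $\hat g=\sum_i\hat g_i$.*

For $K\ge3$ we read the repeated calibration in [1] as accumulating. This choice affects only Theorem 4.

### B. Source of the Threshold

Take two tasks. Put $g=g_1+g_2$, $y=v_1+v_2$, $M=m_1+m_2$ and $R=r_1+r_2$. Under conflict, $\hat g=g+\lambda y$.

**Definition 2** (Balanced point). *A point $\theta_*$ is balanced if $g_1=-g_2=re$ there, for some $r>0$ and unit vector $e$. At such a point we write $Q=I-ee^\top$, $H=\nabla^2\mathcal L(\theta_*)$ and $k=\lambda/(1-\lambda)$.*

For convex tasks without a common minimizer, every minimizer of $\mathcal L$ is balanced.

For $\lambda<1$, a balanced point gives a fixed point of (1) with $m_1=-m_2=(1-\lambda)re$. For $C^2$ losses, the differential of $v_i$ there is
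$$dv_i=ee^\top\nabla^2\mathcal L_i\,d\theta+\frac{Q\,dm_i}{1-\lambda}.$$
Hence the pair $(d\theta,dM)$ obeys a closed linear system:
$$d\hat g=(I+\lambda ee^\top)H\,d\theta+kQ\,dM,\qquad d\theta^+=d\theta-\mu\,d\hat g,\qquad dM^+=\beta\,dM+\alpha\,d\hat g.\tag{2}$$
Perpendicular to $e$, the momentum is multiplied by $\beta+\alpha k$. This factor exceeds one exactly when $\lambda>1/2$. The next section turns this observation into global statements.

## IV. Theoretical Analysis

### A. Preliminaries and Notations

**Assumption 1.** *Each $\nabla\mathcal L_i$ is $L$-Lipschitz, and $1/2\le\beta<1$.*

Throughout this section $K=2$, and $j$ denotes the task other than $i$. Let $P_i=I-u_iu_i^\top$ and $a_i=r_i\|u_i^+-u_i\|$. Define the energy
$$\Psi(\theta,u)=\frac12\sum_i\|v_i-g_i\|^2-\frac\lambda2\|y\|^2 .$$

**Lemma 1.** *If the tasks conflict and all $m_i,m_i^+$ are nonzero, then*
$$\Psi(\theta,u)-\Psi(\theta,u^+)\ge\sum_i\frac{s_i^++\beta s_i}{2\alpha r_i}\,a_i^2-\lambda a_1a_2,\qquad \|P_i\hat g_i\|\le\frac{s_i^+}{\alpha r_i}\,a_i .\tag{3}$$

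*Proof.* For unit vectors $u_i$, the energy is a function of $\theta$ alone minus $\sum_ir_i\langle g_i,u_i\rangle+\lambda r_1r_2\langle u_1,u_2\rangle$. With $\delta_i=u_i^+-u_i$, its decrease is therefore
$$\sum_ir_i\langle\hat g_i,\delta_i\rangle+\lambda r_1r_2\langle\delta_1,\delta_2\rangle .$$
Substitute $\alpha\hat g_i=s_i^+u_i^+-\beta s_iu_i$ and use $\langle u_i^+,\delta_i\rangle=-\langle u_i,\delta_i\rangle=\|\delta_i\|^2/2$. This gives the first inequality. The second follows from $\alpha P_i\hat g_i=s_i^+P_i\delta_i$. □

### B. Convergence Below the Threshold

**Theorem 1** (Convergence). *Suppose Assumption 1 holds, $0<\lambda<1/2$ and $\mathcal L_*=\inf\mathcal L>-\infty$. There are $c,C>0$, depending only on $\lambda$ and $\beta$, such that if $\mu L\le c$, every run with zero initial momenta satisfies*
$$\sum_{t\ge0}\big(\|\nabla\mathcal L(\theta_t)\|^2+\|\hat g_t\|^2\big)\le C\Big(\frac{\mathcal L(\theta_0)-\mathcal L_*}{\mu}+R_0^2\Big).\tag{4}$$
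*For arbitrary initial momenta the sum is finite. If also $\|\nabla\mathcal L\|^2\ge2\nu(\mathcal L-\mathcal L_*)$ for some $\nu>0$, then $\theta_t$ converges geometrically to a minimizer.*

*Proof.* Constants depend only on $\lambda,\beta$, and we take $\mu L$ small in terms of them. If $R_0=0$, then $\theta$ never moves, so assume $R_0>0$.

*Step 1: the momenta stay near the gradients.* Since $\|\hat g\|\le\frac32R$, we have $\|g_i^+-g_i\|\le\frac32\mu LR$ and $|R^+-R|\le3\mu LR$. Let
$$\Delta=\max_i\big(\|m_i-g_i\|-\lambda r_j\big)_+ .$$
From $\|\hat g_i-g_i\|\le\lambda r_j$ we get $\|m_i^+-g_i\|\le\lambda r_j+\beta\Delta$, and so $\Delta^+\le\beta\Delta+3\mu LR$. Thus $\Delta\le R/100$ from some time $t_0$ on. For zero initial momenta, $\Delta_0\le R_0$, and $t_0$ can be chosen to depend only on $\beta$.

From now on $t\ge t_0$. At each step, label the tasks so that $\chi=r_2/r_1\le1$. Then
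$$\|m_i-g_i\|,\ \|m_i^+-g_i\|\ \le\ r_j/2+0.02\,r_1.\tag{5}$$

*Step 2: the outer region.* Suppose $\chi\le5/8$ or $\|g\|\ge0.6R$. Then $\|g\|\ge R/5$, and we claim that
$$\langle g,\hat g\rangle\ge\|g\|^2/6.\tag{6}$$
Without conflict, $\hat g=g$. With conflict and $\|g\|\ge0.6R$, use $\lambda\|y\|\le\frac56\|g\|$. With conflict and $\chi\le5/8$,
$$\langle g,g_1\rangle=\tfrac12\big(\|g\|^2+r_1^2-r_2^2\big)\ge\|g\|\sqrt{r_1^2-r_2^2}\ge0.78\,r_1\|g\|.$$
By (5), this gives $\langle g,v_1\rangle\ge0$. Also $\|g\|\ge r_1-r_2\ge0.6\,r_2$, so $\lambda\|v_2\|\le\frac56\|g\|$. This proves (6).

*Step 3: the core.* Suppose $\chi\ge0.6$ and $\|g\|\le0.7R$. The tasks conflict, since otherwise $\|g\|^2\ge R^2/2$. By (5),
$$s_1,s_1^+\in[0.48r_1,2r_1],\qquad s_2,s_2^+\in[\tfrac2{15}r_2,2r_2],\qquad\langle g_i,u_i\rangle\ge0.49\,r_i.$$
Put $w_i=P_i\hat g_i$ and $a^2=a_1^2+a_2^2$. Since $(1+\beta)/\alpha\ge3$, Lemma 1 gives $\|w_i\|\le2a_i/\alpha$ and
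$$\Psi(\theta,u)-\Psi(\theta,u^+)\ge0.72a_1^2+0.2a_2^2-0.5a_1a_2\ge a^2/15.\tag{7}$$
We have $P_ig_i=w_i-\lambda P_iy$. The vectors $g_i$ and $v_i$ have equal length and make an acute angle, so
$$\|v_i-g_i\|\le\sqrt2\,\|P_ig_i\|\le C(\|y\|+a).\tag{8}$$

We now compare $g_i$ with a gradient of the same length that would leave $u_i$ unchanged. Set
$$\kappa=\langle u_1,u_2\rangle,\qquad b_i=\sqrt{r_i^2-\lambda^2r_j^2(1-\kappa^2)},\qquad g_i^0=b_iu_i-\lambda P_iv_j .$$
This is well defined because $\lambda r_j<r_i$. We have $\|g_i^0\|=r_i$ and $P_i(g_i-g_i^0)=w_i$. Moreover,
$$|\langle g_i,u_i\rangle-b_i|=\frac{\big|\|P_ig_i\|^2-\|P_ig_i^0\|^2\big|}{\langle g_i,u_i\rangle+b_i}\le\frac{2\|w_i\|}{0.49}.$$
Hence $\|g_i-g_i^0\|\le Ca$.

Next, $g_i^0+\lambda v_j=\sigma_iu_i$ with $\sigma_i=b_i+\lambda\kappa r_j>0$. Taking norms gives $\sigma_i\ge r_i-\lambda r_j$. From $b_1^2-b_2^2\ge r_1^2-r_2^2$ and $b_1+b_2\le R$ we get $b_1-b_2\ge r_1-r_2$. Therefore
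$$\sigma_1+\sigma_2\ge(1-\lambda)R,\qquad\sigma_1-\sigma_2\ge(1-\lambda)(r_1-r_2).$$
The vectors $u_\pm=(u_1\pm u_2)/2$ are orthogonal, and
$$y=Ru_++(r_1-r_2)u_-,\qquad g_1^0+g_2^0+\lambda y=(\sigma_1+\sigma_2)u_++(\sigma_1-\sigma_2)u_- .$$
It follows that $\langle g_1^0+g_2^0,y\rangle\ge(1-2\lambda)\|y\|^2$. By Young's inequality, there is a constant $C_1$ with
$$\langle g,\hat g\rangle\ge\|g\|^2+\tfrac12\lambda(1-2\lambda)\|y\|^2-C_1a^2.\tag{9}$$

*Step 4: a Lyapunov function.* Fix a Lipschitz function $\zeta\in[0,1]$ of $(\chi,\|g\|/R)$ that vanishes outside the core and equals one when $\chi\ge5/8$ and $\|g\|\le0.6R$. Then $|\zeta^+-\zeta|\le C\mu L$. With $B=15(C_1+1)$, define
$$W=\mathcal L-\mathcal L_*+\mu B\zeta\Psi,\qquad D=\begin{cases}\|g\|^2+\|y\|^2+a^2,&\zeta=1,\\ R^2,&\zeta<1.\end{cases}$$
In both cases $\|g\|^2+\|\hat g\|^2\le CD$. The vectors $v_i-g_i$ and $y$ have norm at most $C\sqrt D$ at $(\theta,u)$ and at $(\theta,u^+)$; when $\zeta=1$ this uses (8). Replacing $\theta$ by $\theta^+$ moves them by at most $C\mu L\sqrt D$. Hence
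$$|\zeta^+\Psi(\theta^+,u^+)-\zeta\Psi(\theta,u^+)|\le C\mu LD.$$
Smoothness of $\mathcal L$ and (7) now give
$$W^+-W\le-\mu\langle g,\hat g\rangle-\mu(C_1+1)\zeta a^2+C\mu^2LD .$$
Apply (9) when $\zeta=1$ and (6) when $\zeta<1$. For a constant $c_1>0$, we obtain
$$W^+\le W-c_1\mu D.\tag{10}$$

Finally,
$$\Psi\ge\tfrac14\|y-g\|^2-\tfrac\lambda2\|y\|^2\ge-\frac{\lambda\|g\|^2}{2(1-2\lambda)},\qquad\|g\|^2\le4L(\mathcal L-\mathcal L_*).$$
So $W\ge\frac12(\mathcal L-\mathcal L_*)\ge0$, and (10) shows that $\sum_t D_t$ is finite. For zero initial momenta, $R_t\le CR_0$ up to time $t_0$ and $W_{t_0}\le\mathcal L(\theta_0)-\mathcal L_*+C\mu R_0^2$. This gives (4).

Under the last hypothesis, $W\le C(\nu^{-1}+\mu)D$. By (10), $W$ and $D$ then decay geometrically, and so does $\|\hat g\|$. □

### C. Nonconvergence Above the Threshold

**Assumption 2.** *The losses are $C^2$, $d\ge2$, and $1/2<\lambda<(1+\beta)/2$.*

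The range of $\lambda$ is equivalent to $\alpha<\alpha k<1+\beta$. For the value $\beta=0.9$ suggested in [1], it is $0.5<\lambda<0.95$.

**Theorem 2** (Nonconvergence). *Suppose Assumptions 1 and 2 hold and $\mu L\le\alpha(2\lambda-1)^2/2$. For Lebesgue-almost every initial state in $\mathbb R^{3d}$, if $\theta_t$ converges, then both task gradients vanish at its limit. In particular, for convex tasks without a common minimizer, almost no run converges.*

*Proof.* *Step 1: the possible limits.* Suppose $\theta_t\to\theta_*$, where the gradients $g_i^*$ are not both zero. Then $\hat g_t\to0$ and $M_t\to0$.

If infinitely many steps had no conflict, we would get $g_1^*=-g_2^*\ne0$, which forces conflict at all late steps. So all late steps have conflict. Say $r_1^*\ge r_2^*$. Then
$$\limsup\|m_1-g_1^*\|\le\lambda r_2^*<r_1^*.$$
Thus $s_1$ is eventually bounded away from zero, and $M\to0$ implies $u_1+u_2\to0$. Now $\hat g\to0$ gives $\|g_1^*+g_2^*\|=\lambda(r_1^*-r_2^*)$. The left side is at least $r_1^*-r_2^*$, so both sides vanish and $\theta_*$ is balanced.

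It follows that
$$Qm_1^+=(\beta-\alpha\lambda r/s_1)\,Qm_1+o(1),\qquad\liminf\langle m_1,e\rangle\ge(1-\lambda)r.$$
Since $\alpha k<1+\beta$, the scalar factor eventually lies in a compact subset of $(-1,1)$. Hence $Qm_1\to0$ and $u_1\to e$. The whole state therefore converges to the fixed point of Section III-B.

*Step 2: this fixed point is unstable.* For real $z>1$, consider the symmetric matrix
$$S(z)=\frac{ee^\top}{1+\lambda}+\Big(1-\frac{\alpha k}{z-\beta}\Big)Q+\frac{\mu H}{z-1}.$$
It is positive definite for large $z$. At $z_0=1+\alpha(k-1)/2$, every unit vector $f\perp e$ satisfies
$$f^\top S(z_0)f\le-(2\lambda-1)+\frac{4\mu L(1-\lambda)}{\alpha(2\lambda-1)}<0.$$
So $S(z)\omega=0$ for some $z>z_0$ and $\omega\ne0$. Put $d\theta=-\mu\omega/(z-1)$ and $dM=\alpha\omega/(z-\beta)$. Multiplying $S(z)\omega=0$ by $I+\lambda ee^\top$ shows that $d\hat g=\omega$ in (2). Hence $z$ is an eigenvalue of (2). Since (2) is a quotient of the full linearization, $z>1$ is an eigenvalue of that as well.

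*Step 3: the exceptional set is null.* Let $F$ be the update map. It is $C^1$ near each such fixed point. Split the state space there into the spectral subspaces with moduli $>1$ and $\le1$, and use adapted norms.

In a small ball, if the unstable component of the difference of two states dominates the other component, this persists under $F$ and the difference grows geometrically. So the states whose orbits stay in the ball form a Lipschitz graph over a subset of the second subspace. This is a null set. Countably many such balls cover all these fixed points, so it remains to show that preimages of null sets under $F$ are null.

Up to a null set, $F$ consists of two $C^1$ branches, and it suffices that each has nonzero Jacobian determinant almost everywhere. Our hypotheses give $4\mu L<1$.

- Without conflict, the determinant is $\beta^{2d}\det(I-\mu\nabla^2\mathcal L)\ne0$.
- With conflict and $\theta$ fixed, it is real analytic in $(m_1,m_2)$ on the connected set $(\mathbb R^d\setminus\{0\})^2$. As both momenta go to infinity along rays, it tends to $\beta^{2d}\det(I-\mu\,\partial_\theta\hat g)$. This is nonzero because $\|\partial_\theta\hat g\|\le4L$. So the determinant is nonzero for almost every $(m_1,m_2)$.

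Fubini's theorem completes the proof. □

Zero initial momenta form a null set, so Theorem 2 alone does not cover them. The next two results do.

**Corollary 1.** *Let $\mathcal L_{1,2}=\frac12\|\theta\pm e\|^2$ with $\|e\|=1$, and take $d,\lambda,\beta,\mu$ as in Theorem 2 with $L=1$. No run with zero initial momenta and $0\ne\theta_0\perp e$ converges.*

*Proof.* By symmetry, $r_1=r_2$, $s_1=s_2$, and $\theta,M$ remain multiples of $\theta_0$. Their coefficients evolve by the matrices
$$A_t=\begin{pmatrix}1-2\mu&-\mu k_t\\2\alpha&\beta+\alpha k_t\end{pmatrix},$$
where $k_t=\lambda r_1/s_1$ at steps with conflict and nonzero momenta, and $k_t=0$ otherwise. Since $\det A_t=\beta(1-2\mu)+\alpha k_t>0$, the pair $(\theta,M)$ is never zero.

If the run converged, Step 1 above would give $(\theta,M)\to0$ and $k_t\to k$. By Step 2, where now $\omega\perp e$, the limit matrix $A$ has an eigenvalue above one. Since $\det(I-A)=2\alpha\mu>0$, both eigenvalues are above one. So $A_t$ eventually expands a fixed norm, a contradiction. □

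### D. The Limiting Motion

**Theorem 3** (Isokinetic limit). *Suppose Assumptions 1 and 2 hold, $d\ge3$, and $\theta_*$ is balanced. Fix $x_0$ with $h=QHx_0\ne0$, and set*
$$V=r\sqrt{4\lambda^2-1}.$$
*Start (1) at $\theta_*+\sqrt\mu\,x_0$ with zero momenta, and write $t=\lfloor\tau/\sqrt\mu\rfloor$. As $\mu\to0$,*
$$\frac{\theta_t-\theta_*}{\sqrt\mu}\to x(\tau),\qquad\hat g_t\to Vn(\tau),$$
*uniformly on compact subsets of $[0,\infty)$ and of $(0,\infty)$, respectively. Here $n$ is a unit vector perpendicular to $e$, and*
$$\dot x=-Vn,\qquad\dot n=\frac\alpha V(Q-nn^\top)Hx,\qquad x(0)=x_0,\quad n(0)=\frac h{\|h\|}.\tag{11}$$
*On the product of the hyperplane $x_0+e^\perp$ and the unit sphere of $e^\perp$, this flow preserves the measure*
$$\exp\Big(-\frac{\alpha(d-2)}{2V^2}\,x^\top Hx\Big)\,dx\,dn.\tag{12}$$

*Proof.* Dividing the losses by $r$ and multiplying $\mu$ by $r$ reduces the claim to $r=1$. Put $\epsilon=\sqrt\mu$, $x_t=(\theta_t-\theta_*)/\epsilon$ and $n_0=h/\|h\|$.

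The update $\hat g$ is bounded near $\theta_*$, so $x_t$ stays bounded for $O(1/\epsilon)$ steps. During these steps the tasks conflict, $g_{1,2}=\pm e+O(\epsilon)$, and $g=\epsilon Hx_t+o(\epsilon)$ uniformly. Thus $m^+=\Phi(m)+O(\epsilon)$, where
$$\Phi(m)=\big(\beta m_1+\alpha(e+\lambda u_2),\ \ \beta m_2+\alpha(-e+\lambda u_1)\big).$$

*Step 1: an attracting sphere of momenta.* For a unit vector $n\perp e$, let
$$m(n)=\tfrac12(e+Vn,\ -e+Vn).$$
Both components have length $\lambda$, so $\Phi$ fixes $m(n)$. Call the set of these points $\mathcal M$. At $m(n)$,
$$D\Phi\,\xi=\beta\xi+\alpha(P_2\xi_2,P_1\xi_1).$$
This map has norm at most one. Equality $\|D\Phi\,\xi\|=\|\xi\|$ forces $\xi_1=P_2\xi_2$ and $\xi_2=P_1\xi_1$. Then $\xi_1=\xi_2\perp e,n$, so $\xi$ is tangent to $\mathcal M$. By compactness, $D\Phi$ shrinks normal vectors by a uniform factor. Hence, near $\mathcal M$, the distance $\rho$ to $\mathcal M$ satisfies
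$$\rho^+\le q\rho+C\epsilon\quad\text{for some }q<1.\tag{13}$$

The nearest point of $\mathcal M$ is $m(n)$ with $n=QM/\|QM\|$. Let $\Pi=Q-nn^\top$. Then $\Pi m_2=-\Pi m_1$, so
$$\Pi M^+=\alpha\Pi g+\alpha\lambda\Big(\frac{r_1}{s_1}-\frac{r_2}{s_2}\Big)\Pi m_1=\alpha\Pi g+O\big((\rho+\epsilon)^2\big).$$
Also $\langle n,M^+\rangle=V+O(\rho+\epsilon)$. Therefore
$$\hat g=Vn+O(\rho+\epsilon),\qquad n^+=n+\frac\alpha V\Pi g+O\big((\rho+\epsilon)^2\big).\tag{14}$$

*Step 2: leaving the unstable fixed point.* Let $J=2Q-I$ and $\iota(m_1,m_2)=(Jm_2,Jm_1)$. The map $\Phi$ commutes with $\iota$. The states fixed by $\iota$ are $m_{1,2}=\pm be+p$ with $p\perp e$. On them $\Phi$ acts by
$$b^+=\beta b+\alpha(1-\lambda b/s),\qquad p^+=(\beta+\alpha\lambda/s)\,p,\qquad s=\sqrt{b^2+\|p\|^2}.\tag{15}$$
The $\Phi$-orbit of zero has $p=0$ and $b>0$ after its first step, and it converges to $m^*=(1-\lambda)(e,-e)$. For any bounded number of steps, the true momenta stay within $O(\epsilon)$ of this orbit.

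On vectors with $\iota\xi=-\xi$, the norm of $D\Phi(m^*)$ is $\max(\beta,|\beta-\alpha k|)<1$. Hence $\|m-\iota m\|$ remains $O(\epsilon)$ while $m$ stays in a small ball $N$ around $m^*$.

Put $\bar k=\frac\lambda2(r_1/s_1+r_2/s_2)$. After the first step, which gives $QM=\alpha Qg$, we have
$$QM^+=(\beta+\alpha\bar k)\,QM+\alpha Qg+\frac{\alpha\lambda}2\Big(\frac{r_1}{s_1}-\frac{r_2}{s_2}\Big)Q(m_1-m_2).$$
Until $m$ leaves $N$, the last term is $O(\epsilon^2)$. For $t\le\epsilon^{-1/2}$ we also have $Qg=\epsilon(h+o(1))$ uniformly. The scalar factors are positive, so $QM_t=\Lambda_t(h+o(1))$ for scalars $\Lambda_t\ge\alpha\epsilon$. Inside $N$, these scalars grow geometrically because $k>1$.

Fix $\delta>0$ small compared with $N$. While $\|QM\|\le\delta$, the coordinate $b=\langle m_1,e\rangle$ satisfies
$$|b^+-(1-\lambda)|\le\beta|b-(1-\lambda)|+C(\delta^2+\epsilon).$$
So $m$ stays in $N$ until $\|QM\|$ first exceeds $\delta$, which takes $O(\log(1/\epsilon))$ steps. At that time $m$ is within $o(1)$ of the compact set $\mathcal K$ of symmetric states with $|b-(1-\lambda)|\le\delta$ and $p\in[\delta/2,C\delta]\,n_0$.

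*Step 3: reaching the sphere.* Consider a $\Phi$-orbit starting in $\mathcal K$. By (15), $b\ge1-\lambda-\delta$ persists and $p$ remains a positive multiple of $n_0$. For small $\delta$, Assumption 2 gives
$$(1+\beta)(1-\lambda-\delta)>\alpha\lambda.$$
Apply Lemma 1 with $\theta$ frozen at $\theta_*$. The bounded energy drops by at least a constant times $a_1^2$ at each step. Hence $a_1\to0$ and $P_1\hat g_1\to0$.

Write $u_1=\cos\phi\,e+\sin\phi\,n_0$ with $0<\phi<\pi/2$. Then
$$\|P_1\hat g_1\|=\sin\phi\,|1-2\lambda\cos\phi|.$$
The increments of $\phi$ tend to zero, so $\phi$ converges to $0$ or to $\arccos\frac1{2\lambda}$. In the first case $m\to m^*$. That is impossible, since (15) would then expand $p\neq0$ at every late step. In the second case $m\to m(n_0)$.

Fix a small $\rho_0>0$. By compactness of $\mathcal K$, after a bounded number of further steps the true run has $\rho\le\rho_0$ and $n=n_0+o(1)$. At that time $x_t=x_0+o(1)$ and $\epsilon t=o(1)$.

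*Step 4: passing to the limit.* From then on, (13) bounds $\rho$ by $\rho_0q^{l}+C\epsilon$ after $l$ further steps. Since $x^+=x-\epsilon\hat g$, Eq. (14) is the Euler scheme for (11) with step $\epsilon$. Its errors over $O(1/\epsilon)$ steps sum to $O(\rho_0^2)+o(1)$. Apply Gronwall's inequality, let $\epsilon\to0$, and then let $\rho_0\to0$. This proves both limits.

Finally, on the sphere of dimension $d-2$, the field $n\mapsto(Q-nn^\top)w$ has divergence $-(d-2)\langle w,n\rangle$. So (11) has divergence $-\alpha(d-2)\langle Hx,n\rangle/V$. The logarithm of the density (12) changes at exactly the opposite rate, which proves invariance. □

In the original coordinates, (12) is the Gibbs measure of the quadratic approximation of $\mathcal L$ at temperature
$$\frac{\mu\,r^2(4\lambda^2-1)}{(1-\beta)(d-2)}.$$
Thus the size $r$ of the opposing gradients sets both the speed and the temperature. A smaller step size shrinks the excursions, but the update norm still tends to $V$. We do not claim that the flow is ergodic.

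## V. Analysis

### A. Effects of the Number of Tasks

**Theorem 4** (More than two tasks). *Suppose Assumption 1 holds.*

*(a) Let $d\ge K\ge2$ and $0<\lambda<1$, and let the losses be $C^2$. Suppose that at $\theta_*$ all pairs of tasks conflict, $\sum_ig_i=0$ and $H=\nabla^2\mathcal L\succ0$. Then $\theta_*$ with $m_i=(1-\lambda)g_i$ is a fixed point. For all sufficiently small $\mu$, it is locally exponentially stable if $\lambda<1/K$ and unstable if $\lambda>1/K$.*

*(b) For every $\lambda\in(0,1]$, there are three convex quadratic losses on $\mathbb R^2$, each bounded below, and an initial state from which $\theta_t$ goes to infinity at constant speed, for every $\mu>0$.*

*Proof.* (a) At this state $v_i=g_i$ and $\hat g_i=(1-\lambda)g_i$, so the state is fixed. Let $H_i=\nabla^2\mathcal L_i(\theta_*)$. As in Section III-B,
$$dv_i=(I-P_i)H_i\,d\theta+\frac{P_i\,dm_i}{1-\lambda}.$$
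At $\mu=0$ the Jacobian is block triangular. One diagonal block is $I_d$, and the other is
$$\xi\mapsto\Big(\beta\xi_i+\alpha k\sum_{j\ne i}P_j\xi_j\Big)_i .$$
The second block has norm at most $\beta+\alpha k(K-1)$. This number is an eigenvalue: take every $\xi_i$ equal to one nonzero vector perpendicular to all the gradients, which span at most $K-1$ dimensions. It exceeds one exactly when $\lambda>1/K$. Continuity in $\mu$ proves instability.

If $\lambda<1/K$, the second block is a contraction. By first-order perturbation of a semisimple eigenvalue [16, Ch. II], the other $d$ eigenvalues are $1-\mu\nu+o(\mu)$. Here $\nu$ ranges over the eigenvalues of the map $d\theta\mapsto d\hat g$ obtained by imposing $dm_i=d\hat g_i$.

With $y=\sum_iv_i$, this condition reads $dm_i=H_i\,d\theta+\lambda(dy-dv_i)$. It gives $dv_i=H_i\,d\theta+\lambda P_i\,dy$. Summing over $i$ and using $\hat g=\sum_ig_i+\lambda(K-1)y$, we find
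$$d\hat g=\Big[I+\lambda(K-1)\Big(I-\lambda\sum_iP_i\Big)^{-1}\Big]H\,d\theta .$$
This is a product of two positive definite matrices, so every $\nu$ is positive.

(b) Let $e,f$ be an orthonormal basis. For $\phi\in(0,\pi/2]$, write $c=\cos\phi$ and $\sigma=\sin\phi$. For $q\ge0$, write $s=\sqrt{q^2+\lambda^2\sigma^2}$. Consider the equations
$$q+\lambda(q+\lambda c)\frac qs=1,\qquad q\sigma=\lambda^2c\Big((q+\lambda c)\frac\sigma s+c\Big).\tag{16}$$
The left side of the first equation increases strictly in $q$, from $0$ at $q=0$ to a value above $1$ at $q=1$. So it defines a continuous function $q(\phi)\in(0,1)$. In the second equation, the left side is the smaller one as $\phi\to0$ and the larger one at $\phi=\pi/2$. Hence (16) has a solution with $0<\phi<\pi/2$.

Take $\mathcal L_i=\frac12(\langle\theta,e\rangle+\gamma_i)^2$ with $\gamma=(1,\,-q-\lambda c,\,-\lambda c)$. Start from $\theta_0=0$ and
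$$m_1=\frac qc(ce+\sigma f),\qquad m_2=-qe+\lambda\sigma f,\qquad m_3=\lambda\sigma f .$$
On the line $\langle\theta,e\rangle=0$, we have $g_i=\gamma_ie$, and the conflicting pairs are $\{1,2\}$ and $\{1,3\}$. Direct substitution gives $\hat g_2=m_2$ and $\hat g_3=m_3$. The two equations in (16) are the two coordinates of $\hat g_1=m_1$. So the momenta never change, and
$$\theta_t=-t\mu\,\sigma\,(q/c+2\lambda)\,f .\qquad\square$$

Part (b) shows that no choice of $\lambda$ makes the updates vanish from every initial state for three tasks. The losses stay constant along this particular orbit.

The best value reported in [1] for its four-task benchmark is $\lambda=0.12$, which exceeds $1/K$ once $K\ge9$. The experiments in [1] use mini-batches and Adam, so our results make no claim about them.

### B. Effects of the Momentum Rule

**Proposition 1** (Raw-gradient momenta). *Let $K=2$, suppose Assumption 1 holds, and let $\mathcal L$ be bounded below. Replace the momentum update in (1) by $m_i^+=\beta m_i+\alpha g_i$. If $\mu L\le\alpha/16$, then for every $\lambda\in(0,1]$ and every initial state,*
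$$\sum_t\big(\|\nabla\mathcal L(\theta_t)\|^2+\|\hat g_t\|^2\big)<\infty .$$

*Proof.* Let $E=\sum_i\|m_i-g_i\|$. Then $E^+\le\beta E+2\mu L\|\hat g\|$. Young's convolution inequality gives
$$\sum_{t\le T}E_t^2\le\frac{2E_0^2}{1-\beta^2}+\frac1{32}\sum_{t\le T}\|\hat g_t\|^2.\tag{17}$$
Since $\|v_i-g_i\|\le2\|m_i-g_i\|$, we have $\|\hat g-\gamma g\|\le2E$ for some $\gamma\in\{1,1+\lambda\}$. Hence $\langle g,\hat g\rangle\ge\frac14\|\hat g\|^2-2E^2$. Smoothness and (17) now yield
$$\frac18\sum_{t\le T}\|\hat g_t\|^2\le\frac{\mathcal L(\theta_0)-\inf\mathcal L}\mu+\frac{4E_0^2}{1-\beta^2}.$$
The claim follows from (17) and $\|g\|\le\|\hat g\|+2E$. □

The two-task threshold is therefore caused by storing calibrated gradients, and storing raw gradients removes it.

## VI. Conclusions

We asked whether the momenta of MoCoGrad can drive a model on their own. For two smooth tasks with exact gradients, small steps and $\beta\ge1/2$, they begin to do so at $\lambda=1/2$. Below this value the method finds stationary points of any joint loss that is bounded below. For $1/2<\lambda<(1+\beta)/2$, $C^2$ losses and $d\ge2$, balanced points are almost surely avoided as limits. For $d\ge3$, the nearby motion generically has an isokinetic scaling limit. The critical value $\lambda=1/2$, the range $\lambda\ge(1+\beta)/2$, stochastic gradients, and the motion beyond the time scale $\mu^{-1/2}$ remain open.
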